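# How Much Smoothing Does Annealed Langevin Dynamics Need? Dimension-Free Initialization via Entropic Self-Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Langevin dynamics (ALD) starts from a Gaussian smoothing of the target. Existing dimension-uniform guarantees on function space assume that this smoothed law can be sampled, either exactly or through a mixture that matches it component by component. We determine, for an arbitrary target and up to a factor of two, how much smoothing is needed before this law can be replaced by a given surrogate. The Kullback–Leibler initialization error at smoothing covariance $C$ lies between the values at $2C$ and at $C$ of an entropic transport problem from the target to itself. For a pure-noise start this value is a Sinkhorn divergence, and for any other surrogate it is bounded by one. No constant depends on the dimension, and the factor two is optimal. In Hilbert space, absolute continuity with respect to the noise forces an exponential moment of the inner product of two independent samples, after a set of small mass is discarded. The exponent is exactly the $1/2$ proposed by Kahane for multiplicative chaos. Entropic self-transport also bounds the Poincaré constant of the smoothed law. Together these results give dimension-uniform guarantees for ALD started from pure noise.

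## 1 Introduction

Langevin dynamics crosses energy barriers slowly, which makes it a poor sampler for multimodal distributions. Annealed Langevin dynamics (ALD) first convolves the target with a Gaussian and then removes the noise gradually while the diffusion runs (Song and Ermon, 2019). The method presumes that the first, heavily smoothed law is easy to sample. In practice that law is replaced by the noise alone.

Baldassari, Garnier, Sølna and de Hoop (2026a) proved that preconditioned ALD can remain accurate as a function-space target is resolved in more coordinates. Their targets are diagonal Gaussian mixtures. Their error bound contains an initialization term, which they control when the initial law is a componentwise perturbation of the smoothed target. They note that the cost of initialization is left unquantified, and that more smoothing eases the start but lengthens the annealing. The usual tools say little about this trade-off. The standard bound on the initialization error uses only the second moment of the target, and the standard practical rule matches the noise to the diameter of the data (Song and Ermon, 2020).

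Two targets show what these quantities miss. Take the uniform laws on the cube $\{\pm1\}^d$ and on the $2d$ points $\pm\sqrt d\,e_j$. Both have mean zero, identity covariance and diameter $2\sqrt d$. For noise $\mathcal N(0,\lambda I)$, the second-moment bound is $d/(2\lambda)$ in both cases. Yet the smoothed cube is indistinguishable from noise once $\lambda\gg\sqrt d$, while the second target needs $\lambda$ of order $d/\log d$. The two targets differ in the law of the *overlap* $\langle X,X'\rangle$ of two independent samples.

This leads to the question we study: *how much smoothing does a given target need before ALD can be initialized?* We show that pairs of samples decide the answer, up to a factor of two in the smoothing covariance, in every dimension. Section 2 fixes the setting. Section 3 gives the two-sided estimate and the corresponding threshold in Hilbert space. Section 4 shows when ALD forgets the initialization error. Section 5 treats a bimodal example and shows that the factor two cannot be reduced.

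### Related Work

Path-space bounds on the bias of ALD are due to Guo, Tao and Chen (2025) and Cordero-Encinar, Akyildiz and Duncan (2025). Baldassari et al. (2026a) made them dimension-uniform, and their discretization analysis (2026b) assumes exact initialization. Habring and Zach (2026) and Nitanda et al. (2026) obtain decay of the initial error from log-Sobolev inequalities along the path. For Gaussian convolutions, Bardet et al. (2018) and Chen, Chewi and Niles-Weed (2021) prove functional inequalities with constants governed by the diameter of the target or by exponential moments of squared pairwise distances.

Bounding the divergence of a Gaussian convolution by an exponential moment of the overlap is the second-moment method (Ingster and Suslina, 2003). It is often applied after conditioning the signal. In particular spiked models it is known to lose a factor $\sqrt2$ in signal strength (Banks et al., 2018; Perry, Wein and Bandeira, 2020). Our lower bounds show that, with the right reweighting of the signal, it never loses more.

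The closest earlier work concerns Gaussian multiplicative chaos. Kahane (1985) proposed an exponential energy with exponent $1/2$ as a criterion for non-degeneracy. Sato and Tamashiro (1994) showed that it is not an exact criterion. Shamov (2016) identified subcritical chaos with absolute continuity of a randomly shifted Gaussian measure. He proved that polynomial moments of the overlap are necessary, after an equivalent change of measure. To our knowledge, no exponential moment was known to be necessary in general. Theorem 3.4 proves that Kahane's is.

Sinkhorn divergences were developed by Genevay, Peyré and Cuturi (2018), and Rigollet and Weed (2018) linked entropic transport to Gaussian deconvolution. Feydy et al. (2019) proved that these divergences are nonnegative, using the self-transport potentials and positive definiteness of the kernel. Our Sinkhorn upper bound builds on their argument by inserting a test function into the kernel.

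## 2 Problem Setting

We use the refinement framework of Baldassari et al. (2026a), without the mixture structure. Let $H$ be a separable Hilbert space with orthonormal basis $(e_j)$. Let $\rho_\star^\infty$ be the target, and let $\widetilde\rho_\star^{\,\infty}$ be a surrogate that can be sampled.

**Assumption 2.1 (Second moments).** Both $\rho_\star^\infty$ and $\widetilde\rho_\star^{\,\infty}$ are Borel probability measures on $H$ with finite second moment.

The smoothing covariance is $C=\mathrm{Diag}(\lambda_j)$, with $\lambda_j>0$ and $\sum_j\lambda_j<\infty$. A measure without the superscript $\infty$ is the marginal on the first $d$ coordinates, where $d$ is arbitrary. Operators are truncated in the same way. We write $\langle x,y\rangle_C=\sum_{j\le d}x_jy_j/\lambda_j$, with norm $|\cdot|_C$.

The ideal initial law, the actual initial law and the initialization error are
$$
\rho_0=\rho_\star*\mathcal N(0,C),\qquad \widetilde\rho_0=\widetilde\rho_\star*\mathcal N(0,C),\qquad \mathcal E_{\rm init}=\mathrm{KL}(\rho_0\,\|\,\widetilde\rho_0).
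$$
A *pure-noise start* means that $\widetilde\rho_\star$ is a point mass. After a translation, this is $\delta_0$.

For a cost $c$, the entropic transport value is
$$
\mathsf T_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\Big\{\int c\,d\pi+\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)\Big\},
$$
where $\Pi(\mu,\nu)$ is the set of couplings. We use the following classical result (Csiszár, 1975; Rüschendorf and Thomsen, 1993; see Nutz, 2022).

**Fact 2.2.** Let $\mu,\nu$ have finite second moments on $\mathbb R^d$, and let $c$ be measurable with $|c(x,y)|\le \text{const}\cdot(1+|x|^2+|y|^2)$. The minimizer is the unique coupling whose density with respect to $\mu\otimes\nu$ has the form $w(x)w'(y)e^{-c(x,y)}$. The functions $\log w$ and $\log w'$ are integrable, and
$$
\mathsf T_c(\mu,\nu)=\int\log w\,d\mu+\int\log w'\,d\nu .
$$
If $\mu=\nu$ and $c$ is symmetric, one can take $w'=w$. We then call $w$ the *scaling* of $\mu$.

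Without a subscript, $\mathsf T$ refers to the cost $\frac12|x-y|_C^2$. We normalize the Sinkhorn divergence as
$$
\mathcal S_C(\mu,\nu)=2\,\mathsf T(\mu,\nu)-\mathsf T(\mu,\mu)-\mathsf T(\nu,\nu).
$$

## 3 The Initialization Error

Let $\varphi_C$ be the density of $\mathcal N(0,C)$. The surrogate defines a kernel on pairs of points,
$$
K_C(x,x')=\int\frac{\varphi_C(y-x)\,\varphi_C(y-x')}{(\widetilde\rho_\star*\varphi_C)(y)}\,dy .
$$
For a Gaussian surrogate, $\log K_C$ is a quadratic polynomial. We couple the target with itself, reward $\log K_C$, and charge the mutual information of the pair:
$$
\mathcal A_C=\sup_{\pi\in\Pi(\rho_\star,\rho_\star)}\Big\{\int\log K_C\,d\pi-\mathrm{KL}(\pi\,\|\,\rho_\star\otimes\rho_\star)\Big\}.
$$
Our main result bounds the initialization error on both sides by this quantity. The results of this section are proved in Appendix A.

**Theorem 3.1.** *For every $d$, every target and every surrogate,*
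$$
\mathcal A_{2C}\;\le\;\mathcal E_{\rm init}\;\le\;\mathcal A_C\;\le\;\mathcal S_C(\rho_\star,\widetilde\rho_\star).
$$

For a pure-noise start, $K_C(x,x')=e^{\langle x,x'\rangle_C}$. Expanding $|x-x'|_C^2$ then shows that the last inequality is an equality.

**Corollary 3.2.** *For every $d$ and every target,*
$$
\mathcal S_{2C}(\rho_\star,\delta_0)\;\le\;\mathrm{KL}\big(\rho_0\,\|\,\mathcal N(0,C)\big)\;\le\;\mathcal S_C(\rho_\star,\delta_0).
$$
*Here $\mathcal S_C(\rho_\star,\delta_0)$ is the supremum of $\mathbb E\langle X,X'\rangle_C-I(X;X')$ over pairs whose marginals both equal $\rho_\star$.*

We record three consequences.

- **Control under refinement.** Some fixed multiple of $C$ makes $\mathcal E_{\rm init}$ bounded in $d$ if and only if $\sup_d\mathcal A_{\kappa C}<\infty$ for some $\kappa$. No matching of mixture components is involved.

- **A converse to the second-moment method.** Lemma A.1 gives
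$$
\mathcal A_C=\min_{\rho'}\Big\{\log\Big(1+\chi^2\big(\rho'*\varphi_C\,\|\,\widetilde\rho_\star*\varphi_C\big)\Big)+2\,\mathrm{KL}(\rho_\star\,\|\,\rho')\Big\},\tag{1}
$$
where $\rho'$ ranges over probability measures. So a KL bound at noise $C$ becomes a $\chi^2$ bound at noise $2C$, after a reweighting of the target that costs at most $\mathcal E_{\rm init}/2$. Without reweighting, the $\chi^2$ divergence of a heavy-tailed target can be infinite at every noise level.

- **The two targets of Section 1.** By symmetry their scalings are constant. Hence $\mathcal S_{\lambda I}$ equals $d\log\cosh(1/\lambda)$ for the cube and $\log\big(1+(\cosh(d/\lambda)-1)/d\big)$ for the points $\pm\sqrt d\,e_j$. Corollary 3.2 gives the two scales stated there.

The proof of the last inequality in Theorem 3.1 also controls the Wasserstein distance $W_{2,C}$ associated with $|\cdot|_C$.

**Proposition 3.3.** *We have $W_{2,C}^2(\rho_0,\widetilde\rho_0)\le2\,\mathcal S_C(\rho_\star,\widetilde\rho_\star)$.*

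### The Threshold in Function Space

In infinite dimensions, a weaker requirement than finite KL divergence is absolute continuity of $\rho_0^\infty$ with respect to the noise. Section 4 shows that this already suffices for ALD. For $c>0$, consider the following condition.

$(\mathrm O_c)$ For every $\epsilon>0$ there is a Bor el set $B\subset H$ with $\rho_\star^\infty(B)\ge1-\epsilon$ and
$$
\sup_{d\ge1}\int_B\int_B\exp\Big(c\sum_{j\le d}\frac{x_jx_j'}{\lambda_j}\Big)\,d\rho_\star^\infty(x)\,d\rho_\star^\infty(x')<\infty.\tag{2}
$$

**Theorem 3.4.** *For every target,*
$$
(\mathrm O_1)\quad\Longrightarrow\quad\rho_0^\infty\ll\mathcal N(0,C)\quad\Longrightarrow\quad(\mathrm O_{1/2}).
$$
*Quantitatively, let $f=d\rho_0^\infty/d\mathcal N(0,C)$ and $M>0$. There is a set $B$ with $\rho_\star^\infty(B)\ge1-16\,\rho_0^\infty(f>M)$ for which the supremum in (2), at $c=1/2$, is at most $3M$.*

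The first implication is the classical $L^2$ criterion, and the second is the new part. Let $\kappa_{\rm ac}$ be the infimum of those $\kappa$ for which $\rho_\star^\infty*\mathcal N(0,\kappa C)\ll\mathcal N(0,\kappa C)$. Let $\kappa_{\rm ov}$ be the infimum of those $\kappa$ for which $(\mathrm O_{1/\kappa})$ holds. Then
$$
\kappa_{\rm ac}\le\kappa_{\rm ov}\le2\kappa_{\rm ac}.
$$

## 4 Stability under Imperfect Initialization

The initial error need not be small if the dynamics forgets it. The optimal self-coupling also controls the rate at which this happens. Let $\pi_\star$ be the minimizer of $\mathsf T(\rho_\star,\rho_\star)$, and set
$$
\theta=\sup\Big\{\int F(x)F(x')\,d\pi_\star\;:\;\int F\,d\rho_\star=0,\ \int F^2d\rho_\star\le1\Big\}\in[0,1].
$$
For an empirical target, $\theta$ is the second eigenvalue of the Gaussian affinity matrix of the data, scaled to be doubly stochastic. The results of this section are proved in Appendix B.

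**Theorem 4.1.** *If $\theta<1$, every bounded smooth $g$ satisfies*
$$
\mathrm{Var}_{\rho_0}(g)\le\Big(1+\frac{\theta}{1-\theta^2}\Big)\int|C^{1/2}\nabla g|^2\,d\rho_0 .
$$
*For Gaussian targets this is the exact Poincaré constant.*

We now define the sampler. Let $\Gamma=\mathrm{Diag}(\gamma_j)$, with $\gamma_j>0$, and assume
$$
\tau:=\sum_{j\ge1}\lambda_j/\gamma_j<\infty .
$$
The noise is held fixed for a time $T_0$ and then removed over a time $T$:
$$
\kappa_t=\Big(1-\frac{(t-T_0)_+}{T}\Big)^2,\qquad\rho_t=\rho_\star*\mathcal N(0,\kappa_tC),
$$
$$
dX_t=\Gamma\nabla\log\rho_t(X_t)\,dt+\sqrt{2\Gamma}\,dW_t,\qquad X_0\sim\widetilde\rho_0 .
$$
The target need not have a density, so we state bounds for $t<T_0+T$. They are uniform as $t\uparrow T_0+T$. In that limit $\rho_t\to\rho_\star$ weakly, and in total variation if $\rho_\star$ has a density.

**Theorem 4.2.** *The following hold for every $d$ and every $t\in[T_0,T_0+T)$.*

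1. $\mathrm{KL}(\rho_t\,\|\,\mathrm{Law}(X_t))\le\mathcal A_C+\tau/(4T)$.

2. *If $\theta<1$ and $T_0>0$, then*
$$
\mathrm{TV}(\rho_t,\mathrm{Law}(X_t))\le\frac{\tau\,\big(1+\mathcal S_C(\rho_\star,\widetilde\rho_\star)\big)}{(1-\theta)\,T_0}+\sqrt{\frac{\tau}{8T}} .
$$

3. *Suppose that the start is pure noise and that $\rho_0^\infty\ll\mathcal N(0,C)$, as is the case under $(\mathrm O_1)$. Then*
$$
\mathrm{TV}(\rho_t,\mathrm{Law}(X_t))\le\delta(T_0)+\sqrt{\frac{\tau}{8T}},
$$
*where $\delta$ does not depend on $d$ and $\delta(T_0)\to0$ as $T_0\to\infty$.*

The terms involving $T$ come from the known path-space argument. The initialization terms are the new part.

## 5 Examples

### 5.1 A Bimodal Mixture from Pure Noise

Suppose that the target is centered, with $\mathbb E e^{\langle u,X\rangle}\le\exp(\frac12\sum_j\sigma_ju_j^2)$ for all $u$. Let $a_j=\sigma_j/\lambda_j<1$. Apply this bound to $X'$, linearize the resulting square with an independent Gaussian, and apply the bound to $X$. This standard computation gives
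$$
\mathbb E\,e^{\langle X,X'\rangle_C}\le\prod_j(1-a_j^2)^{-1/2}.
$$
Thus $(\mathrm O_1)$ holds when $\sum_ja_j^2<\infty$.

The opening example of Baldassari et al. (2026a) has means $0$ and $10e_1$, and covariance spectra $1.2j^{-2}$ and $2j^{-2}$. After centering, Hoeffding's lemma allows $\sigma_j=27j^{-2}$. Take $\lambda_j=40j^{-4/3}$ and $\gamma_j=1$. By Theorem 4.2, ALD from pure noise reaches any prescribed accuracy in a time independent of $d$. The second-moment bound $\frac12\sum_j\mathbb EX_j^2/\lambda_j$ is infinite for every summable $(\lambda_j)$, by Cauchy–Schwarz.

### 5.2 The Factor Two Is Optimal

**Proposition 5.1.** *Consider pure-noise starts.*

1. *For each $0<\kappa<2$ there is a sequence of targets with $\mathcal E_{\rm init}\to0$ and $\mathcal S_{\kappa C}(\rho_\star,\delta_0)\to\infty$.*
2. *For each $\kappa>1$ there is a sequence of targets with $\mathcal E_{\rm init}\to\infty$ and $\mathcal S_{\kappa C}(\rho_\star,\delta_0)\to0$.*
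3. *For each $c>1/2$ there are $C$ and $\rho_\star^\infty$ such that $\rho_0^\infty\ll\mathcal N(0,C)$ but $(\mathrm O_c)$ fails.*

So neither noise level in Corollary 3.2 can be improved, even if multiplicative and additive constants are allowed. The proof is in Appendix C.

## 6 Discussion and Future Work

The initialization error depends on the whole smoothed density. Up to a doubling of the noise, it is nevertheless determined by an optimization over pairs of target samples. For a pure-noise start, the deciding quantity is the overlap.

The results have three limits. First, the lower bounds concern the initial law, and a fast preconditioner may still repair a singular start. Second, the Sinkhorn bound is shown to be two-sided only for pure noise, and we claim no converse to Theorem 4.1. Third, Theorem 4.2 assumes continuous time and exact scores.

A natural next step is to combine these initial laws with the exponential integrator of Baldassari et al. (2026b). Another is to quantify how well $\mathcal A_C$ and $\theta$ can be estimated from data.

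## References

- Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.
- Baldassari, L., Garnier, J., Sølna, K. and de Hoop, M. V. (2026a). Dimension-free multimodal sampling via preconditioned annealed Langevin dynamics. arXiv:2602.01449.
- Baldassari, L., Garnier, J., Sølna, K. and de Hoop, M. V. (2026b). Dimension-uniform discretization analysis of preconditioned annealed Langevin dynamics for multimodal Gaussian mixtures. arXiv:2605.16473.
- Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory* 64.
- Bardet, J.-B., Gozlan, N., Malrieu, F. and Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli* 24.
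- Bobkov, S. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.
- Chen, H.-B., Chewi, S. and Niles-Weed, J. (2021). Dimension-free log-Sobolev inequalities for mixture distributions. arXiv:2102.11476.
- Conforti, G. and Ripani, L. (2020). Around the entropic Talagrand inequality. *Bernoulli* 26.
- Cordero-Encinar, P., Akyildiz, O. D. and Duncan, A. B. (2025). Non-asymptotic analysis of diffusion annealed Langevin Monte Carlo for generative modelling. arXiv:2502.09306.
- Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A. and Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.
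- Genevay, A., Peyré, G. and Cuturi, M. (2018). Learning generative models with Sinkhorn divergences. *AISTATS*.
- Guo, W., Tao, M. and Chen, Y. (2025). Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*.
- Habring, A. and Zach, M. (2026). Forward-KL convergence of time-inhomogeneous Langevin diffusions. arXiv:2601.22349.
- Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9.
- Nitanda, A., Bu, D., Lyu, Y. and Veeravalli, T. (2026). Slowly annealed Langevin dynamics: theory and applications to training-free guided generation. arXiv:2605.07950.
- Nutz, M. (2022). *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University.
- Perry, A., Wein, A. S. and Bandeira, A. S. (2020). Statistical limits of spiked tensor models. *Ann. Inst. H. Poincaré Probab. Statist.* 56.
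- Rigollet, P. and Weed, J. (2018). Entropic optimal transport is maximum-likelihood deconvolution. *C. R. Math.* 356.
- Rüschendorf, L. and Thomsen, W. (1993). Note on the Schrödinger equation and I-projections. *Statist. Probab. Lett.* 17.
- Sato, H. and Tamashiro, M. (1994). Multiplicative chaos and random translation. *Ann. Inst. H. Poincaré Probab. Statist.* 30.
- Shamov, A. (2016). On Gaussian multiplicative chaos. *J. Funct. Anal.* 270.
- Song, Y. and Ermon, S. (2019). Generative modeling by estimating gradients of the data distribution. *NeurIPS*.
- Song, Y. and Ermon, S. (2020). Improved techniques for training score-based generative models. *NeurIPS*.
- Wang, F.-Y. (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109.

## Appendix A. Proofs of Section 3

We change variables by $x_j\mapsto x_j/\sqrt{\lambda_j}$, so that $C=I$. Write $\mu=\rho_\star$, $\nu=\widetilde\rho_\star$ and $\mathsf N_s=\mathcal N(0,sI)$. A subscript $s$ on $\varphi$, $K$, $\mathcal A$ or $\mathcal S$ stands for $sI$. Let $G,G'$ be independent standard Gaussian vectors, and set
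$$
P_sg(x)=\mathbb Eg(x+\sqrt s\,G),\qquad P=P_1,\qquad k(x,y)=e^{-|x-y|^2/2}.
$$

The density $\nu*\varphi_s$ is bounded above. By Jensen's inequality it is at least a positive constant times $\varphi_s(\cdot-m)$, where $m$ is the mean of $\nu$. Therefore
$$
c_1e^{-|x-x'|^2/(4s)}\le K_s(x,x')\le c_2e^{\langle x-m,x'-m\rangle/s}
$$
for some $c_1,c_2>0$, and Fact 2.2 applies to the cost $-\log K_s$. The same density bounds show that $\log(d\rho_0/d\widetilde\rho_0)$ grows at most quadratically.

### A.1 A Dual Formula

**Lemma A.1.** *Fix $s>0$ and let $\eta=\nu*\mathsf N_s$. Then*
$$
\mathcal A_s=\max\Big\{2\int\log P_sg\,d\mu\;:\;g\ge0,\ \int g^2\,d\eta\le1\Big\}.
$$
*The maximum is attained by a positive function $g_s$ with $\log P_sg_s\in L^1(\mu)$. Moreover, (1) holds.*

*Proof.* Let $w$ be the scaling of $\mu$ for the cost $-\log K_s$. Then
$$
w(x)\int K_s(x,x')w(x')\,d\mu(x')=1\quad\mu\text{-a.e.},\qquad\mathcal A_s=-2\int\log w\,d\mu .
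$$
Put $g_s=\big((w\mu)*\varphi_s\big)/(\nu*\varphi_s)$. By Tonelli's theorem, $P_sg_s=1/w$ holds $\mu$-a.e. and $\int g_s^2\,d\eta=1$. So $g_s$ attains the value $\mathcal A_s$. For any admissible $g$, Jensen and Cauchy–Schwarz give
$$
\int\log(w\,P_sg)\,d\mu\le\log\int w\,P_sg\,d\mu=\log\int g\,g_s\,d\eta\le0 .
$$
This proves the formula.

For (1), note that $1+\chi^2(\rho'*\mathsf N_s\|\eta)=\iint K_s\,d\rho'd\rho'$. Let $\pi$ be the optimal self-coupling. By Jensen's inequality,
$$
\log\iint K_s\,d\rho'd\rho'\ge\int\log K_s\,d\pi-\mathrm{KL}(\pi\|\rho'\otimes\rho')=\mathcal A_s-2\,\mathrm{KL}(\mu\|\rho').
$$
Equality holds for $\rho'=w\mu/Z$, where $Z=\int w\,d\mu=\int g_s\,d\eta\le1$. ∎

### A.2 Two Gaussian Inequalities

The first inequality produces the factor two. It is a heat-semigroup relative of the dual entropic Talagrand inequalities of Conforti and Ripani (2020), and we prove it by Bakry–Émery interpolation.

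**Lemma A.2.** *If $g$ is measurable and bounded, with $\inf g>0$, then*
$$
2\log P_2g\le P\big(\log P(g^2)\big).
$$

*Proof.* As $\epsilon\to0$, the functions $P_\epsilon g$ converge to $g$ almost everywhere, with the same upper and lower bounds. We may therefore assume that $g$ is smooth with bounded derivatives of every order. For $s\in[0,1]$, set
$$
\psi_s=\log P_{2(1-s)}g,\qquad h_s=P_s(e^{2\psi_s}),\qquad\Lambda_s=P_s(\log h_s).
$$
The claim is $\Lambda_0\le\Lambda_1$. Omitting subscripts, $\partial_s\psi=-\Delta\psi-|\nabla\psi|^2$. Hence
$$
\nabla h=2P_s(e^{2\psi}\nabla\psi),\qquad\tfrac12\Delta h=P_s\big(e^{2\psi}(\Delta\psi+2|\nabla\psi|^2)\big),\qquad\partial_sh=-P_s(e^{2\psi}\Delta\psi).
$$
It follows that
$$
\partial_s\Lambda=P_s\Big(\frac{\frac12\Delta h+\partial_sh}{h}-\frac{|\nabla h|^2}{2h^2}\Big)
=2P_s\Big(\frac{P_s(e^{2\psi}|\nabla\psi|^2)}{h}-\frac{|P_s(e^{2\psi}\nabla\psi)|^2}{h^2}\Big).
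$$
This is nonnegative by Cauchy–Schwarz. ∎

For the second inequality, let $a$ and $b$ be the scalings of $\mu$ and $\nu$ for the cost $\frac12|x-y|^2$. Let $\pi_\mu$ and $\pi_\nu$ be the corresponding self-couplings. Define
$$
d\omega=a(x)b(y)k(x,y)\,d\mu(x)\,d\nu(y),\qquad R_g(y,y')=\mathbb E[g(y+G)\,g(y'+G)].
$$

**Lemma A.3.** *The measure $\omega$ has mass at most one. For all bounded measurable real functions $A,B,g$,*
$$
\Big(\int A(x)B(y)Pg(x)\,d\omega\Big)^2\le\int A(x)A(x')\,d\pi_\mu\ \int B(y)B(y')R_g(y,y')\,d\pi_\nu .\tag{3}
$$

*Proof.* Assume first that $\alpha=Aa\mu$ and $\beta=Bb\nu$ are finite signed measures with bounded support. Start with a finite sum $g=\sum_\xi c_\xi E_\xi$, where $c_\xi\in\mathbb R$ and $E_\xi(z)=e^{\langle\xi,z\rangle-|\xi|^2/2}$. We have $PE_\xi(x)=e^{\langle\xi,x\rangle}$ and
$$
e^{\langle\xi,x\rangle}k(x,y)=q_\xi(y)\,k(x,y+\xi),\qquad q_\xi(y):=e^{\langle\xi,y\rangle+|\xi|^2/2}.
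$$
So the integral on the left of (3) equals $\iint k\,d\alpha\,d\beta'$, where
$$
\beta'=\sum_\xi c_\xi\int q_\xi(y)\,\delta_{y+\xi}\,d\beta(y).
$$
Since $k$ is positive definite, the square of this integral is at most $\iint k\,d\alpha\,d\alpha\cdot\iint k\,d\beta'd\beta'$. Expanding the exponents gives
$$
\begin{aligned}
q_\xi(y)q_{\xi'}(y')\,k(y+\xi,y'+\xi')&=k(y,y')\,e^{\langle\xi,y'\rangle+\langle\xi',y\rangle+\langle\xi,\xi'\rangle}\\
&=k(y,y')\,\mathbb E[E_\xi(y'+G)E_{\xi'}(y+G)].
\end{aligned}
$$
Summing over $\xi,\xi'$ yields $\iint k\,d\beta'd\beta'=\iint kR_g\,d\beta\,d\beta$. This is (3) for such $g$.

Both sides of (3) are continuous in $g\in L^2\big((|\alpha|+|\beta|)*\mathsf N_1\big)$. This measure has all exponential moments, so the exponentials span a dense subspace. Hence (3) holds for bounded $g$.

For general $A,B$, multiply them by the indicators of $\{|x|\le n,\ a(x)\le n\}$ and $\{|y|\le n,\ b(y)\le n\}$. With $A=B=g=1$, monotone convergence shows that $\omega$ has mass at most one. Dominated convergence then gives (3). ∎

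### A.3 Proof of Theorem 3.1

**Lower bound.** Take $g_2$ from Lemma A.1 and let $g^{(n)}=\min(g_2,n)+1/n$. Lemma A.2 and the Donsker–Varadhan inequality give
$$
\begin{aligned}
2\int\log P_2g^{(n)}\,d\mu&\le\int\log P\big((g^{(n)})^2\big)\,d\rho_0\\
&\le\mathcal E_{\rm init}+\log\int(g^{(n)})^2\,d(\nu*\mathsf N_2)\le\mathcal E_{\rm init}+2\log(1+1/n).
\end{aligned}
$$
The left side is at least $2\int\log P_2\min(g_2,n)\,d\mu$. Since $g_2>0$, integrating over the unit ball shows that $P_2\min(g_2,1)(x)\ge c_3e^{-|x|^2/2}$ for some $c_3>0$. Monotone convergence therefore applies, and gives $\mathcal A_2\le\mathcal E_{\rm init}$.

**Upper bound.** Let $f=d\rho_0/d\widetilde\rho_0$. Then $\sqrt f$ is admissible in Lemma A.1, and by Jensen's inequality
$$
\mathcal A_1\ge2\int\log P\sqrt f\,d\mu\ge\int P(\log f)\,d\mu=\mathcal E_{\rm init}.
$$

**Sinkhorn bound.** For bounded $B,g\ge0$,
$$
B(y)B(y')R_g(y,y')\le\tfrac12\big[B^2P(g^2)\big](y)+\tfrac12\big[B^2P(g^2)\big](y').
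$$
So (3) with $A=1$ gives
$$
\Big(\int B(y)Pg(x)\,d\omega\Big)^2\le\int B^2P(g^2)\,d\nu .\tag{4}
$$
By monotone convergence, (4) extends to all measurable $g\ge0$.

Let $\pi$ be optimal for $\mathsf T(\mu,\nu)$. By Fact 2.2,
$$
\int\log\frac{d\pi}{d\omega}\,d\pi=\mathsf T(\mu,\nu)-\int\log a\,d\mu-\int\log b\,d\nu=\tfrac12\mathcal S_1(\mu,\nu).
$$
Whenever the logarithms below are integrable, Jensen's inequality under $\pi$ gives
$$
\int\log Pg\,d\mu+\int\log B\,d\nu-\tfrac12\mathcal S_1(\mu,\nu)\le\log\int B(y)Pg(x)\,d\omega .\tag{5}
$$
Take $B=1$ and $g=g_1$. The right side of (5) is nonpositive by (4), so $\mathcal A_1\le\mathcal S_1(\mu,\nu)$. ∎

### A.4 Proof of Proposition 3.3

Let $g$ be bounded with $\inf g>0$. Taking $B=P(g^2)^{-1/2}$ in (4) and (5) gives
$$
2\int\log Pg\,d\mu\le\int\log P(g^2)\,d\nu+\mathcal S_1(\mu,\nu).
$$
For two point masses this is the Harnack inequality of Wang (1997).

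Let $h$ be bounded and continuous, and put $Qh(z)=\inf_{z'}\{h(z')+\frac12|z-z'|^2\}$. The dual form of Talagrand's Gaussian transport inequality states that $\log P(e^{Qh})\le Ph$ (Bobkov and Götze, 1999). Choose $g=e^{Qh/2}$ and apply Jensen's inequality on the left to get
$$
\int Qh\,d\rho_0-\int h\,d\widetilde\rho_0\le\mathcal S_1(\mu,\nu).
$$
By Kantorovich duality, the supremum of the left side over $h$ is $\frac12W_2^2(\rho_0,\widetilde\rho_0)$. ∎

### A.5 Proof of Theorem 3.4

The change of variables embeds $H$ measurably in $\mathbb R^{\mathbb N}$. In this subsection $\mu$ is the full target, $\mathsf N_s$ is a product measure, and $G,G'$ are independent standard Gaussian sequences.

We need a form of Borell's (1982) reverse hypercontractivity at the endpoint exponent, where the usual inequality gives nothing for indicators. The Lipschitz property used in its proof is classical (Bakry and Ledoux, 1996). Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

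**Lemma A.4.** *Let $Y=(G+G')/\sqrt2$ and $u(Y)=\mathbb P(G\in D\mid Y)$. If $\mathsf N_1(D)>15/16$, then $\mathbb E[1/u(Y)]\le3$.*

*Proof.* Suppose first that $D$ depends on finitely many coordinates. We may assume $\mathsf N_1(D)<1$. The vector $Z=(G-G')/\sqrt2$ is standard Gaussian and independent of $Y$, and $u(y)=\mathbb P(y+Z\in\sqrt2D)$. The Neyman–Pearson lemma gives
$$
u(y')\le\Phi\big(\Phi^{-1}(u(y))+|y-y'|\big),
$$
so $F=\Phi^{-1}\circ u$ is $1$-Lipschitz.

By Markov's inequality, $\mathbb P(u(Y)<7/8)<1/2$. Since $\Phi(1)<7/8$, the set $\{F\ge1\}$ has Gaussian measure at least $1/2$. Gaussian isoperimetry then gives $\mathbb P(F(Y)<1-s)\le\Phi(-s)$ for $s\ge0$. Hence
$$
\mathbb E\frac1{u(Y)}\le\frac1{2\Phi(1)}+\int_0^\infty\frac{\phi(s)}{\Phi(1-s)}\,ds .
$$
Now $\phi(s)=e^{1/2-s}\phi(s-1)$, and the Mills-ratio bound gives $\phi(r)/\Phi(-r)\le1+r_+$. So the right side is at most $0.6+\sqrt e\,(1+e^{-1})<3$.

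For general $D$, approximate it in measure by sets depending on finitely many coordinates. The conditional probabilities converge in $L^1$, hence almost surely along a subsequence. Fatou's lemma completes the proof. ∎

**First implication.** For a Borel set $B$, let $f_{B,s,d}$ be the density of $(\mu|_B)*\mathsf N_s$ with respect to $\mathsf N_s$ on the first $d$ coordinates. Gaussian integration gives
$$
\int f_{B,s,d}^2\,d\mathsf N_s=\int_B\int_B\exp\Big(\frac1s\sum_{j\le d}x_jx_j'\Big)\,d\mu\,d\mu .\tag{6}
$$
For $B$ as in $(\mathrm O_1)$, the martingale $(f_{B,1,d})_d$ is bounded in $L^2$. Hence $(\mu|_B)*\mathsf N_1\ll\mathsf N_1$. Since $\mu(B)$ can be arbitrarily close to one, $\rho_0^\infty\ll\mathsf N_1$.

**Second implication.** Define
$$
S=\{f\le M\},\qquad B=\{x:\mathbb P(x+G\in S)>15/16\}.
$$
Markov's inequality gives $\mu(B^c)\le16\rho_0^\infty(f>M)$, which tends to zero as $M\to\infty$.

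Fix $x\in B$ and apply Lemma A.4 with $D=S-x$. For bounded $g\ge0$, Cauchy–Schwarz gives
$$
\begin{aligned}
(P_2g(x))^2&\le\mathbb E\frac1{u(Y)}\ \mathbb E\big[g^2(x+\sqrt2Y)\,u(Y)\big]\\
&\le3\,\mathbb E\big[g^2(x+G+G')\,\mathbf 1_S(x+G)\big].
\end{aligned}
$$
Integrating over $B$,
$$
\Big(\int_BP_2g\,d\mu\Big)^2\le\int_B(P_2g)^2\,d\mu\le3\int_SP(g^2)\,f\,d\mathsf N_1\le3M\int g^2\,d\mathsf N_2 .
$$
Choose $g=\min(f_{B,2,d},n)$. Then
$$
\int_BP_2g\,d\mu=\int g\,f_{B,2,d}\,d\mathsf N_2\ge\int g^2\,d\mathsf N_2,
$$
so $\int g^2\,d\mathsf N_2\le3M$. Let $n\to\infty$ and use (6) with $s=2$. The set $B$ does not depend on $d$, so the theorem follows. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 4.1

Again take $C=I$. Subtract a constant from $g$ so that $F=Pg$ has $\mu$-mean zero. Set
$$
V(x)=\mathrm{Var}\,g(x+G),\qquad v=\int V\,d\mu,\qquad m=\int F^2\,d\mu .
$$
Then $\mathrm{Var}_{\rho_0}(g)=m+v$. The Gaussian Poincaré inequality gives $v\le\int|\nabla g|^2d\rho_0$.

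Apply (3) with $\nu=\mu$, $A=F$ and $B=1$. Here $\omega=\pi_\star$, so the left side is $m^2$. Both factors on the right are nonnegative, and the first is at most $\theta m$. Since
$$
R_g(y,y')\le F(y)F(y')+\tfrac12V(y)+\tfrac12V(y'),
$$
the second is at most $\theta m+v$. Thus $m^2\le\theta m(\theta m+v)$, which gives $m\le\theta v/(1-\theta^2)$. This proves the inequality.

Now let $\mu$ be Gaussian with covariance eigenvalues $a_j$. In its eigenbasis, consider the Gaussian self-coupling with coordinate correlations $\theta_j\in[0,1)$ defined by $\theta_j/(1-\theta_j^2)=a_j$. It has the form in Fact 2.2, so it equals $\pi_\star$. Expanding in Hermite polynomials gives $\theta=\max_j\theta_j$. Our constant is therefore $1+\max_ja_j$, which is the Poincaré constant of $\mu*\mathsf N_1$. ∎

### B.2 Proof of Theorem 4.2

**Part 1.** Let $X\sim\rho_\star$ and $\Xi\sim\mathcal N(0,C)$ be independent, and put $Y=X+\sqrt{\kappa_t}\,\Xi$. Then
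$$
C\nabla\log\rho_t(y)=-\kappa_t^{-1/2}\,\mathbb E[\Xi\mid Y=y].\tag{7}
$$
Conditioning on $Y=y$ reweights $\rho_\star$ by a decreasing function of $|y-x|_C^2$. Hence $\mathbb E[|y-X|_C^2\mid Y=y]\le\mathbb E|y-X|_C^2$. The score is therefore smooth with linear growth, locally uniformly in $t<T_0+T$. So the diffusions below are well posed and Girsanov's theorem applies.

As in Guo, Tao and Chen (2025) and Baldassari et al. (2026a), compare ALD with a diffusion whose marginals are exactly $\rho_t$. By the Fokker–Planck equation, it is obtained by starting from $\rho_0$ and adding the drift $-\frac12\dot\kappa_tC\nabla\log\rho_t$. Girsanov's theorem, data processing and (7) give
$$
\begin{aligned}
\mathrm{KL}(\rho_t\|\mathrm{Law}(X_t))&\le\mathcal E_{\rm init}+\frac1{16}\int_{T_0}^t\dot\kappa_s^2\int|\Gamma^{-1/2}C\nabla\log\rho_s|^2\,d\rho_s\,ds\\
&\le\mathcal E_{\rm init}+\frac\tau{16}\int_{T_0}^t\frac{\dot\kappa_s^2}{\kappa_s}\,ds\le\mathcal E_{\rm init}+\frac\tau{4T}.
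\end{aligned}
$$
Theorem 3.1 now gives part 1.

Apply the same bound to the process restarted from $\rho_0$ at time $T_0$. Pinsker's inequality and contraction of total variation yield
$$
\mathrm{TV}(\rho_t,\mathrm{Law}(X_t))\le\tfrac12\|U_{T_0}h-1\|_{L^1(\rho_0)}+\sqrt{\tau/(8T)}.\tag{8}
$$
Here $h=d\widetilde\rho_0/d\rho_0$, and $(U_s)$ is the Langevin semigroup of $\rho_0$. It is symmetric on $L^2(\rho_0)$, with Dirichlet form $\int|\Gamma^{1/2}\nabla g|^2d\rho_0$. Note that $C\preceq\tau\Gamma$.

**Part 2.** The constant in Theorem 4.1 is at most $1/(1-\theta)$. So the spectral gap of $(U_s)$ is at least $(1-\theta)/\tau$. Put $r=(1-\theta)T_0/\tau$ and $M=e^r$.

By Theorem 3.1 and symmetry of $\mathcal S_C$, we have $\mathrm{KL}(\widetilde\rho_0\|\rho_0)\le\mathcal S_C$. Convexity gives $(h-M)_+\log M\le h\log h-h+1$. Therefore $\int(h-M)_+\,d\rho_0\le\mathcal S_C/r$. Also $\|\min(h,M)\|_{L^2}\le\sqrt M$. Splitting $h$ into these two parts,
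$$
\tfrac12\|U_{T_0}h-1\|_{L^1}\le\frac{\mathcal S_C}r+\tfrac12e^{-r/2}\le\frac{\mathcal S_C+1}r .
$$
Inserting this in (8) proves part 2.

**Part 3.** Work on $\mathbb R^{\mathbb N}$ with $C=I$, and write $\varrho=\rho_0^\infty$. We use two properties of $\varrho$.

- (a) Given the coordinates beyond $n$, the first $n$ coordinates have a continuous positive density. Indeed, their conditional law is a Gaussian convolution.
- (b) The tail $\sigma$-field is trivial under $\varrho$, by absolute continuity and Kolmogorov's zero–one law.

We first show that $\mathsf N_1\ll\varrho$. Let $\varrho(E)=0$. Let $\Omega_n$ be the event, depending on the coordinates beyond $n$, that the corresponding section of $E$ is Lebesgue-null. By (a), $\varrho(\Omega_n)=1$. The tail event $\limsup_n\Omega_n$ thus has positive, hence full, $\mathsf N_1$-measure. Since $\mathsf N_1(E\cap\Omega_n)=0$ for every $n$, we get $\mathsf N_1(E)=0$.

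Let $h^\infty=d\mathsf N_1/d\varrho$, and let $\psi$ be $\min(h^\infty,M)$ minus its mean. Let $\psi_d$ be the conditional expectation of $\psi$ given the first $d$ coordinates. The function $h$ in (8) is the corresponding conditional expectation of $h^\infty$. Hence, writing $U^d$ for the semigroup in dimension $d$,
$$
\tfrac12\|U^d_{T_0}h-1\|_{L^1}\le\int(h^\infty-M)_+\,d\varrho+\tfrac12\|U^d_{T_0}\psi_d\|_{L^2}.
$$
The first term tends to zero as $M\to\infty$. It remains to show, for fixed $M$, that $\|U^{d_k}_{s_k}\psi_{d_k}\|_{L^2}\to0$ for arbitrary $d_k$ and $s_k\to\infty$.

Set $u_k=U^{d_k}_{2s_k}\psi_{d_k}$. The squared norm in question equals $\int u_k\psi\,d\varrho$. We have $|u_k|\le M$, and the spectral theorem gives
$$
\int|\nabla u_k|^2\,d\varrho\le\tau M^2/s_k\to0 .
$$
Fix $n$, and let $\mathcal T_n$ be the $\sigma$-field of the coordinates beyond $n$. Every subsequence has a further subsequence along which $\mathbb E_\varrho[|\nabla u_k|^2\mid\mathcal T_n]\to0$ almost surely. By (a), the Poincaré inequality on balls of $\mathbb R^n$ and the bound $|u_k|\le M$, the conditional variance of $u_k$ given $\mathcal T_n$ then tends to zero almost surely. Thus $u_k-\mathbb E_\varrho[u_k\mid\mathcal T_n]\to0$ in $L^2(\varrho)$, and
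$$
\limsup_k\int u_k\psi\,d\varrho\le M\,\big\|\mathbb E_\varrho[\psi\mid\mathcal T_n]\big\|_{L^1(\varrho)}.
$$
The right side tends to zero as $n\to\infty$, by (b) and reverse martingale convergence. ∎

## Appendix C. Proof of Proposition 5.1

Work with $C=I$. Let $\mu_{N,L}$ be uniform on $\{Le_1,\dots,Le_N\}\subset\mathbb R^N$; this is the random energy model. Its scaling is constant, so
$$
\mathcal S_\kappa(\mu_{N,L},\delta_0)=\log\Big(1+\frac{e^{L^2/\kappa}-1}N\Big).\tag{9}
$$
The density of $\mu_{N,L}*\mathsf N_1$ with respect to $\mathsf N_1$ is $f(y)=N^{-1}\sum_ie^{Ly_i-L^2/2}$.

**Part 1.** Take $L^2=\beta\log N$ with $\kappa<\beta<2$, and choose $p\in(1,2]$ with $p\beta<2$. By symmetry, subadditivity of $z\mapsto z^{p-1}$ and Jensen's inequality,
$$
\int f^p\,d\mathsf N_1=\mathbb Ef(Le_1+G)^{p-1}\le N^{1-p}e^{p(p-1)L^2/2}+1=1+N^{-\zeta},\tag{10}
$$
where $\zeta=(p-1)(1-p\beta/2)>0$. So $\mathcal E_{\rm init}\le(p-1)^{-1}\log(1+N^{-\zeta})\to0$ as $N\to\infty$. Meanwhile (9) diverges, because $\beta>\kappa$.

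**Part 2.** Fix $L$ and let $N\to\infty$. Under $\mathsf N_1$, the variable $\sqrt N(f-1)$ is bounded in $L^2$ and asymptotically normal with variance $e^{L^2}-1$. Pinsker's inequality gives
$$
\liminf_NN\,\mathrm{KL}(\mu_{N,L}*\mathsf N_1\|\mathsf N_1)\ge(e^{L^2}-1)/\pi .
$$
Choose $1/\kappa<b<1$, and take the product of $\lceil Ne^{-bL^2}\rceil$ copies of $\mu_{N,L}$. Both $\mathcal E_{\rm init}$ and $\mathcal S_\kappa$ are additive over products, the latter by Fact 2.2. Therefore
$$
\limsup_N\mathcal S_\kappa\le e^{(1/\kappa-b)L^2},\qquad\liminf_N\mathcal E_{\rm init}\ge e^{-bL^2}(e^{L^2}-1)/\pi .
$$
Let $L\to\infty$ and take a diagonal sequence.

**Part 3.** Choose $1/c<\beta<2$. Let $\mu$ be the product over $n\ge1$ of $\mu_{N_n,L_n}$, with $N_n=2^n$ and $L_n^2=\beta\log N_n$. With $\lambda_j=2^{-j}$, undoing the change of variables gives a target with bounded support in $H$.

By (10), the densities on the first $n$ blocks form an $L^p$-bounded martingale. So $\mu*\mathsf N_1\ll\mathsf N_1$.

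Let $\mu(B)>0$, and let $B_i$ be the part of $B$ on which block $n$ takes its $i$-th value. Each block contributes a nonnegative amount to the overlap. At any truncation containing block $n$, the integral in (2) is therefore at least
$$
e^{cL_n^2}\sum_{i=1}^{N_n}\mu(B_i)^2\ge N_n^{c\beta-1}\mu(B)^2 .
$$
This diverges as $n\to\infty$, so $(\mathrm O_c)$ fails. ∎
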